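# Local Search for Sparse Tensor PCA at the Computational Threshold: Every Order, Cold Start, No Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovig, Sheehan, Tsirkas and Zadik showed that local search solves order-$r$ sparse tensor PCA within polylogarithmic factors of the conjectured computational threshold. For a signed signal of sparsity $k=\Omega(\sqrt n)$, their result needs odd $r$, a data-dependent initialization and random acceptance thresholds. We show that for every $r\ge2$ and every $k=\Omega(\sqrt n)$, under both the binary and the Rademacher prior, single-coordinate local search recovers the signal exactly at a *constant* multiple of the threshold. The search starts independently of the data and takes a nearly linear number of steps. We also show that, at the cost of at most one logarithm, $2n$ purely greedy updates suffice. For signed signals, the objective is the likelihood plus one partial-trace term. The proofs combine a change of measure to the dynamics without signal with the log-concavity of the noise given the trajectory.

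## 1. Introduction

In many high-dimensional estimation problems, efficient algorithms are believed to need a much stronger signal than exhaustive search. The best efficient algorithms are usually spectral. Local methods, which change one coordinate at a time according to its effect on an objective, are harder to analyze because every step reuses the same noise. In several models their standard versions are also provably weaker. This paper asks how much signal a well-designed local method must give up in sparse tensor PCA. For sparsity $\Omega(\sqrt n)$, we show that it reaches the conjectured threshold up to a constant factor.

### 1.1. Sparse tensor PCA: model and literature

**Model.** Fix $r\ge2$. We observe
$$Y=\frac{\lambda}{k^{r/2}}\theta^{\otimes r}+W,$$
where $W$ has $n^r$ independent $\mathcal N(0,1)$ entries. The signal $\theta$ has exactly $k$ nonzero entries. It lies in $\Theta_k\subset\{0,1\}^n$ (binary prior) or in $\widehat\Theta_k\subset\{-1,0,1\}^n$ (Rademacher prior). The goal is to output $\theta$, up to sign if $r$ is even. Throughout, $c_0\sqrt n\le k\le n$ for a fixed $c_0>0$.

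**Computational thresholds.** In this range, the conjectured polynomial-time thresholds for the two priors are, up to logarithms,
$$\lambda_B=\frac{n^{(r-1)/2}}{k^{r/2-1}},\qquad \lambda_R=n^{r/4};$$
see [LZ22, CdO21]. Our hypotheses also include the usual information-theoretic scale for exact recovery, $\sqrt{k\log n}$. It can exceed these thresholds only if $k\ge n/\log n$.

**Local methods.** Low-temperature chains on $\Theta_k$ miss $\lambda_B$ by a polynomial factor when $k$ is polynomially smaller than $n$ [CSZ24]. Lovig, Sheehan, Tsirkas and Zadik [LSTZ25] enlarged the state space and penalized the support size, which reduced the loss to logarithms. Their theorem for the Rademacher prior starts from the homotopy initialization of [ADGM17], which exists only for odd $r$. Even $r$ is left open [LSTZ25, Remark 1.1]. Their simulations also suggest that the random acceptance thresholds in that theorem are unnecessary.

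### 1.2. Main contribution

The table compares our results with Theorems 2.4, 2.5 and 2.7 of [LSTZ25]. The condition $\lambda\ge C\sqrt{k\log n}$ is omitted.

| Setting | [LSTZ25]: signal; steps | This paper: signal; steps |
|---|---|---|
| Binary, $r\ge2$ | $C\lambda_B\sqrt{\log n}$; $\ nk^{(r+1)/2}$ | $C\lambda_B$; $\ n\log n$ |
| Rademacher, odd $r$ | $\lambda_R\,\mathrm{polylog}\,n$; $\ n\log^4n$, warm start | $C\lambda_R$; $\ n\log n$, uniform start |
| Rademacher, even $r$ | open | $C\lambda_R$; $\ n\log^3n$, uniform starts |
| Rademacher, no random thresholds | simulations only | at most $C\lambda_R\log n$; $\ 2n$, uniform start |

Let $d=1$ for odd $r$ and $d=2$ for even $r$. Define the normalized partial trace
$$\bar Y_{i_1\dots i_d}=n^{-(r-d)/4}\sum_{j_1,\dots,j_{(r-d)/2}}Y_{i_1\dots i_d\,j_1j_1\dots j_{(r-d)/2}j_{(r-d)/2}} .$$
Our objectives are built from
$$H(\sigma)=\frac{\langle Y,\sigma^{\otimes r}\rangle}{n^{(r-1)/2}},\qquad H^{\rm tr}(\sigma)=\frac{\langle \bar Y,\sigma^{\otimes d}\rangle}{n^{(d-1)/2}},\qquad \Phi=H+H^{\rm tr}.$$
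Once $\bar Y$ is computed, evaluating a move costs $O(n^{r-1})$ operations for each of them. The two terms of $\Phi$ have noise of the same order. The trace term pushes $\langle\sigma,\theta\rangle$ up to order $n^{1/4}\sqrt k$, where $H$ takes over.

Two estimates handle the reuse of the noise.

**Growth of the overlap.** The noise can push the search against $\theta$ only to the extent that the trajectory has learned $\theta$. A likelihood-ratio bound shows that this push is a small fraction of the drift created by the signal (Lemma 4.1). No mixing estimate is needed.

**Noise on the support.** With logistic thresholds, the law of $W$ given the trajectory is strongly log-concave, and its mean is a bounded combination of the proposed moves. This bounds the average noise on the support of $\theta$ without a union bound over coordinates (Lemma 3.3), and so avoids a factor $\sqrt{\log n}$.

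We do not treat $k=o(\sqrt n)$, and we do not optimize constants.

### 1.3. Further comparison with previous work

The enlarged state space, the support penalty, acceptance against random thresholds, and the plan of finding signs before the support all come from [LSTZ25]. We do not use their subset Gaussian cloning.

The closest later work is by Das and Schramm [DS26a, DS26b]. For the dense problem $k=n$ and every $r\ge3$, they obtain strong recovery at $\lambda\ge Cn^{r/4}$ from a uniform start. Their Glauber algorithm averages a high-temperature trajectory for time at least $n^{2r+o(1)}$, extracts an eigenvector when $r$ is even, and restarts from the result. Our theorems cover every $k=\Omega(\sqrt n)$, give exact recovery, use no averages or eigenvectors, and need $\tilde O(n)$ steps. Their chain, however, uses only $H$, whereas ours uses the trace term. Our results therefore do not contradict the conjectured failure of cold-start dynamics for $H$ alone [BGJ20].

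For $r=2$ and $k=n$, weak recovery by Glauber dynamics in polynomial time is proved in [LMRRW24]. For planted clique, local methods started from the full vertex set work at a constant multiple of the threshold [FR10, GJX23]. For dense tensors of order $r\ge3$, non-local algorithms reach any constant multiple of $n^{r/4}$ at a larger polynomial cost [Li25, KX25].

Partial traces were used for tensor PCA in [HSSS16]. Their link to smoothing the landscape appears in [ADGM17, BCR20, DNGL23]. Up to constants, $\Phi$ consists of the highest and lowest nonconstant terms of $H$ smoothed at the scale $n^{1/4}$ used in [DNGL23].

Lemma 4.1 is related to the likelihood-ratio recursions in query lower bounds for PCA [SER18]. Das and Schramm also control their noise drift by a contiguity argument, which they call reverse planting. Section 5 uses the standard Gaussian conditioning technique [BM11].

### 1.4. Notation

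Constants $c,C>0$ depend only on $r$ and $c_0$ unless stated otherwise. We take $n$ large, and "w.h.p." means with probability $1-o(1)$. Write $S=\operatorname{supp}\theta$, $m_t=\langle\sigma_t,\theta\rangle$ for the *overlap*, and $d_H$ for Hamming distance. Set
$$\kappa=\lambda/\lambda_R,\qquad B=\lambda/\lambda_B=\kappa\,(k/\sqrt n)^{(r-2)/2}\ge c\kappa,\qquad x_*=n^{1/4}\sqrt k .$$
Each of $H$ and $H^{\rm tr}$ is the sum of a *noise part*, linear in $W$, and a *signal part*. At overlap $m$ the signal parts are $F_r(m)$ and $F_d(m)$, where
$$F_j(m)=\kappa\sqrt n\,(m/x_*)^j,\qquad\text{and in particular}\qquad F_r'(m)=rB\,(m/k)^{r-1}.\tag{1.1}$$
A *move at $i$* is an ordered pair of vectors in $\{-1,0,1\}^n$ that differ only in coordinate $i$. Its *tensor*, for $H$ or for $\Phi$, is the tensor $u$ such that the move changes the noise part by $\langle W,u\rangle$.

## 2. Main results

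Let $\psi(x)=1/(1+e^{-x})$. A *threshold step* for an objective $f$ at inverse temperature $\beta$ proposes a uniformly random Hamming neighbor $\sigma'$ of the current state $\sigma$. It accepts if $\beta(f(\sigma')-f(\sigma))$ exceeds a fresh random threshold with distribution function $\psi$. On $\{\pm1\}^n$ this is Glauber dynamics.

### 2.1. Binary prior, all tensor powers

For a large constant $C_\gamma\ge2$, let
$$\gamma=C_\gamma\max\{1,(k/n)^{(r-1)/2}\sqrt{\log n}\},\qquad M_2=\lceil10n\log n\rceil .$$

> **Algorithm 1 (annealed search).** Start from a given $\sigma_0$. For $t=0,\dots,M_2-1$, take a threshold step on $\{-1,0,1\}^n$ for $H(\sigma)-\gamma\|\sigma\|_0$ at $\beta_t=1+t/n$. Output the last state.

**Theorem 2.1.** *There is a constant $C$ such that, if $\theta\in\Theta_k$ and $\lambda\ge C\max\{\lambda_B,\sqrt{k\log n}\}$, then Algorithm 1 started at the all-ones vector outputs $\theta$ w.h.p.*

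### 2.2. Rademacher prior, all tensor powers

> **Algorithm 2 (sign search).** Given $f$ and $M_1$, start from a uniform point of $\{\pm1\}^n$ and take $M_1$ threshold steps for $f$ on $\{\pm1\}^n$ at $\beta=1$.

For even $r$, we cover the whole range of $k$ using polylogarithmically many restarts. This version takes $\lambda$ as an input, and $a$ is a large constant.

> **Algorithm 3 (search with restarts).**
> 1. Draw an independent standard Gaussian tensor $Z$. Put $Y'=(Y+Z)/\sqrt2$ and $Y''=(Y-Z)/\sqrt2$.
> 2. Run $N_0=\lceil\log n\rceil$ independent copies of Algorithm 2, with $M_1=\lceil n\log n\rceil$ and $f=(\sqrt2a/\kappa)H^{\rm tr}$ computed from $Y'$. Save the states at all multiples of $\lfloor n/(4a)\rfloor$ steps.
> 3. Run Algorithm 1 on $Y''$ from every saved state. Among the outputs in $\widehat\Theta_k$, return one that maximizes $\langle Y,\sigma^{\otimes r}\rangle$.

**Theorem 2.2.** *There is a constant $C$ such that the following holds for every $\theta\in\widehat\Theta_k$ and every $\lambda\ge C\max\{n^{r/4},\sqrt{k\log n}\}$.*

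*(a) Let $r$ be odd. Algorithm 2 with $f=\Phi$ and $M_1=101n$, followed by Algorithm 1, outputs $\theta$ w.h.p. It takes $O(n\log n)$ steps.*

*(b) Let $r$ be even. Algorithm 3 outputs $\pm\theta$ w.h.p. It takes $O(n\log^3n)$ steps in total.*

*(c) Let $r\ge4$ be even, $k\ge\sqrt n\log^7n$ and $\delta\in(0,1)$, and allow $C$ to depend on $\delta$. Algorithm 2 with $f=\Phi$ and $M_1=\lceil2n\log n\rceil$, followed by Algorithm 1, outputs $\pm\theta$ with probability at least $1-\delta-o(1)$. It takes $O(n\log n)$ steps.*

In (a) and (c), the estimator is the last state of a single trajectory on the original tensor $Y$.

### 2.3. Rademacher prior without random thresholds

Let $\varepsilon>0$ be a small constant, and let $\gamma'$ be a large constant multiple of $\sqrt{\log n}$.

> **Algorithm 4 (two greedy passes).**
> 1. Start from a uniform point of $\{\pm1\}^n$. Visit $\lfloor\varepsilon n\rfloor$ distinct coordinates in uniformly random order. Flip each if and only if the flip increases $\Phi$.
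> 2. For $i=1,\dots,n$, give $\sigma_i$ the value in $\{-1,0,1\}$ that maximizes $H(\sigma)-\gamma'\|\sigma\|_0$.

**Theorem 2.3.** *There is a constant $C$ such that the following holds for every $\theta\in\widehat\Theta_k$. If $r$ is odd and $\lambda\ge C\max\{n^{r/4},\lambda_B\sqrt{\log n}\}$, then Algorithm 4 outputs $\theta$ w.h.p. If $r$ is even and $\lambda\ge Cn^{r/4}\log n$, then it outputs $\pm\theta$ w.h.p.*

For odd $r$ and $k\ge\sqrt n\log n$, the hypothesis is simply $\lambda\ge Cn^{r/4}$.

## 3. Proof of Theorem 2.1

We prove a more general statement, which is also needed for Theorem 2.2. Fix $\theta\in\widehat\Theta_k$. An *admissible run* starts from a point of $\{\pm1\}^n$ independent of $W$. In its first stage it takes $M_1$ threshold steps for $\Phi$ on $\{\pm1\}^n$ at $\beta=1$, where $0\le M_1\le3n\log n$. It then runs Algorithm 1 on the same tensor.

**Theorem 3.1.** *For each $\alpha\in(0,1]$ there is $C_\alpha$ with the following property. If $B\ge C_\alpha(\gamma+M_1/n)$, then in an admissible run the probability that Algorithm 1 starts with overlap at least $\alpha k$ and fails to output $\theta$ is $o(1)$.*

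Since $\lambda_B(k/n)^{(r-1)/2}=\sqrt k$, Theorem 2.1 is the case $\alpha=1$, $M_1=0$.

### 3.1. Key lemmas

Let $\nu_i(\sigma)$ be the largest absolute change in the noise part of $H$ under a move at $i$ from $\sigma$. Define $\nu_i^{\rm tr}(\sigma)$ in the same way for $H^{\rm tr}$.

**Lemma 3.2 (uniform bounds).** *There is $A=A(r)$ such that, for large $C_\gamma$, w.h.p. every $\sigma\in\{-1,0,1\}^n$ satisfies*

*(a) $\sum_i(\nu_i(\sigma)+\nu_i^{\rm tr}(\sigma))^2\le A^2n$;*

*(b) $\#\{i:\nu_i(\sigma)>\gamma/2\}\le d_H(\sigma,\theta)/100$.*

When $k\ll n$, these bounds allow every coordinate of $S$ to be noisy. The next lemma excludes this along the trajectory. Let $\nu_{i,t}$ be the largest absolute change in the noise part of the current objective under an available move at $i$ at time $t$.

**Lemma 3.3 (noise on the support).** *In an admissible run, w.h.p. at all times,*
$$\frac1k\sum_{i\in S}\nu_{i,t}\le\begin{cases}C_1(1+M_1/n)&\text{in the first stage,}\\ C_1(1+M_1/n+\beta_t^2\sqrt{\rho_t})&\text{at time $t$ of Algorithm 1,}\end{cases}$$
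*where $\rho_t=(\|\sigma_t\|_0+1)/n$ and $C_1$ is a constant.*

Call $i\in S$ *reliable* at time $t$ if two conditions hold. Every available move at $i$ that raises the overlap raises the objective by at least $10$, and every one that lowers the overlap lowers the objective by at least $10$. Call $t$ *favorable* if $m_t>3k/4$ or at most $k/200$ coordinates of $S$ are unreliable.

**Lemma 3.4 (retaining the overlap).** *In either stage, fix $\ell\le k/2$ and a time $M\le n^2$. Let $\tau$ be a stopping time, and let $\zeta$ be the first time after $\tau$ with $m_\zeta<\ell$. Outside an event of probability $o(1)$, the following implication holds. If $\tau\le M$, $m_\tau\ge\ell+k^{1/4}$, and all times in $[\tau,\zeta\wedge M)$ are favorable, then $\zeta>M$. If in addition $M\ge\tau+100n$, then $m_M\ge k/2$.*

### 3.2. Proof of Theorem 3.1

Count time from the start of Algorithm 1, and let $\mathcal F_t$ contain $W$ and the run up to time $t$. Work on the event that $m_0\ge\alpha k$ and Lemma 3.2(b) holds. Let $D_t=d_H(\sigma_t,\theta)$, and let $\zeta$ be the first time with $m_\zeta<\alpha k/2$. By (1.1), for $t<\zeta$,
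$$F_r'\ge B':=B(\alpha/4)^{r-1}\quad\text{on }[m_t-2,\infty).$$
Take $C_\alpha$ large enough that $B'\ge2\gamma$.

**Step 1: the distance contracts until $\zeta$.** Let $t<\zeta$ and suppose $\nu_i(\sigma_t)\le\gamma/2$. A move that sets coordinate $i$ to $\theta_i$ raises the objective by at least $\gamma/2$. Indeed, if $\theta_i=0$, it saves the penalty $\gamma$ and leaves the signal unchanged. If $\theta_i\ne0$, it gains at least $2\gamma$ in signal and pays at most $\gamma$. In the same way, a move away from the value $\theta_i$ lowers the objective by at least $\gamma/2\ge1$.

Each move is proposed with probability $1/(2n)$. By Lemma 3.2(b), $D_t$ therefore decreases with probability at least $0.99D_t/(4n)$, and increases with probability at most $D_t/(100n)+e^{-\beta_t}$. With $q=1-1/(5n)$,
$$\mathbb E[D_{t+1}\mid\mathcal F_t]\le qD_t+e^{-\beta_t}\qquad(t<\zeta).\tag{3.1}$$
Summing a geometric series gives $q^tn+\sum_{s<t}q^{t-1-s}e^{-\beta_s}\le2ne^{-t/(5n)}$. Hence
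$$\mathbb P(D_{M_2}\ge1,\ \zeta>M_2)\le2/n.\tag{3.2}$$

The martingale part of $D_t$ has variance at most $M_2$. By Doob's inequality, it stays below $\frac12\sqrt n\log n$ in absolute value w.h.p. Iterating (3.1) pathwise and summing the martingale terms by parts, we get w.h.p.
$$D_t\le2ne^{-t/(5n)}+\sqrt n\log n\qquad\text{for all }t\le\zeta\wedge M_2.\tag{3.3}$$

**Step 2: $\zeta>M_2$.** Suppose $t<\zeta$ and $m_t\le3k/4$. Then $D_t\ge k/8$, so $\rho_t\le(k+D_t+1)/n\le10D_t/n$. Since $\beta_t=1+t/n=O(\log n)$, (3.3) gives $\beta_t^2\sqrt{\rho_t}\le C$.

By Lemma 3.3 and Markov's inequality, all but $k/200$ coordinates of $S$ have $\nu_{i,t}\le C(1+M_1/n)$. These coordinates are reliable, because $B'\ge C(1+M_1/n)+\gamma+10$ for large $C_\alpha$. So w.h.p. every time before $\zeta\wedge M_2$ is favorable. Lemma 3.4 with $\tau=0$ and $\ell=\alpha k/2$ gives $\zeta>M_2$ w.h.p., and (3.2) finishes the proof. ∎

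### 3.3. Proofs of key lemmas

**Proof of Lemma 3.2.** For nonempty $I\subseteq[r]$, let $W^I$ be obtained from $W$ by setting all indices in $I$ equal, and list that common index first. This is a tensor of order $r-|I|+1$ with independent standard Gaussian entries. By the usual net argument, w.h.p. each $W^I$ has multilinear operator norm at most $C\sqrt n$.

Expanding $(\sigma+se_i)^{\otimes r}$ with $|s|\le2$ gives
$$\nu_i(\sigma)\le\bar\nu_i(\sigma):=2^rn^{-(r-1)/2}\sum_I|W^I(e_i,\sigma,\dots,\sigma)|.$$
Both $\sigma$ and $\theta$ have norm at most $\sqrt n$. The operator norm bounds, and replacing $\sigma$ by $\theta$ one argument at a time, give
$$\|\bar\nu(\sigma)\|_2\le C\sqrt n,\qquad\|\bar\nu(\sigma)-\bar\nu(\theta)\|_2^2\le C\,d_H(\sigma,\theta).$$
The noise in $\bar Y$ also has independent standard Gaussian entries, so the first bound applies to $\nu^{\rm tr}$ as well. This proves (a).

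Each $W^I(e_i,\theta,\dots,\theta)$ has variance at most $k^{r-1}$. For large $C_\gamma$ we thus have $\max_i\bar\nu_i(\theta)\le\gamma/4$ w.h.p. The second bound then shows that at most $Cd_H(\sigma,\theta)/\gamma^2$ coordinates have $\bar\nu_i(\sigma)>\gamma/2$. This proves (b). ∎

**Proof of Lemma 3.3.** Fix a time in the run. Let $\mathcal G$ record the start and all proposals and decisions so far, but not the thresholds. Let $a_s$ and $\beta_s$ be the tensor and inverse temperature of the $s$-th proposal. Given $\mathcal G$, the density of $W$ is proportional to
$$e^{-\|w\|^2/2}\prod_s\psi\big(\pm\beta_s(c_s+\langle w,a_s\rangle)\big),$$
where the signs and the numbers $c_s$ are $\mathcal G$-measurable.

The gradient of the log-density has mean zero, and $0\le(\log\psi)'\le1$. Therefore
$$\widehat W:=\mathbb E[W\mid\mathcal G]=\sum_s\epsilon_s\beta_sa_s\qquad\text{for some }|\epsilon_s|\le1.\tag{3.4}$$

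The Brascamp–Lieb inequality [BL76] implies that a density $e^{-V}$ with $\nabla^2V\succeq I$ has covariance at most $I$. Since $\log\psi$ is concave, this applies to the conditional law and to all its exponential tilts. Integrating the second derivative of the log-moment generating function gives
$$\mathbb E\big[e^{\langle u,W-\widehat W\rangle}\mid\mathcal G\big]\le e^{\|u\|^2/2}\qquad\text{for every }u.\tag{3.5}$$

*Fluctuations.* Let $u_1,u_2,\dots$ be the tensors of the at most $2k$ available moves at coordinates of $S$. They are $\mathcal G$-measurable. By Lemma 6.1, $\|\sum_l\pm u_l\|^2\le Ck$ for every choice of signs. By (3.5) and a union bound over at most $4^k$ choices,
$$\sum_l|\langle u_l,W-\widehat W\rangle|\le Ck$$
with probability at least $1-e^{-k}$. So this holds w.h.p. at all times.

*Visit counts.* Let $N_i'$ count the proposals at $i$ in the first stage. Let $N_i(t)$ count those in the first $t$ steps of Algorithm 1. We use the bound $\mathbb P(\mathrm{Bin}(t,p)\ge2tp+x)\le e^{-x}$ and the fact that there are at most $e^{2n\sqrt\rho}$ sets of size $\rho n$. They show that w.h.p., for all $t\le M_2$ and all $U\subseteq[n]$,
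$$\sum_{i\in S}N_i'\le2k\Big(1+\frac{M_1}n\Big),\qquad\sum_{i\in S}N_i(t)\le2k\beta_t,\qquad\frac1n\sum_{j\in U}N_j(t)\le3\beta_t\sqrt{|U|/n}.$$

*Mean.* Let $u$ be the tensor of an available move at $i$. By (3.4) and Lemma 6.1, the first-stage proposals contribute at most $C(N_i'+M_1/n)$ to $|\langle u,\widehat W\rangle|$. At time $t$ of Algorithm 1, the later proposals contribute at most
$$C\beta_t\Big(\rho_tN_i(t)+\frac1n\sum_{j\in\operatorname{supp}\sigma_t}N_j(t)\Big).$$
Average over $i\in S$, insert the visit counts, and use $\rho_t\le2$. Adding the fluctuation bound proves the lemma. ∎

**Proof of Lemma 3.4.** Let $p=k/(20n)$ and $V_t=e^{-m_t/2}$. Consider a favorable time with $m_t\le3k/4$. At least $k/8-k/200$ reliable coordinates disagree with $\theta$. Since $\beta\ge1$, the overlap rises with probability at least $p$. It falls with probability at most $(1/200+e^{-10})k/n\le p/8$, and by at most $2$.

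If instead $m_t>3k/4$, then $V_{t+1}\le e^{1-3k/8}$. So at every favorable time,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-p/6)V_t+e^{1-3k/8}.$$

Condition on $\mathcal F_\tau$, and stop at $\zeta$ or at the first unfavorable time. By optional stopping, the first conclusion fails with probability at most
$$e^{\ell/2}\big(V_\tau+n^2e^{1-3k/8}\big)\le e^{-k^{1/4}/2}+n^2e^{1-k/8}=o(1).$$
Now let $M\ge\tau+100n$. The probability that the process is not stopped before $M$ and $m_M<k/2$ is at most
$$e^{k/4}\big(e^{-100np/6}e^{k/2}+n^2e^{1-3k/8}\big)=o(1).\qquad∎$$

## 4. Proof of Theorem 2.2

Signed permutations of the coordinates preserve the law of $W$ and commute with Algorithms 1–3. The success probability is therefore the same for all $\theta\in\widehat\Theta_k$, and we may take $\theta$ uniform.

### 4.1. The key lemma

A *ladder* for a function $F$ consists of a shift $x_0\ge0$, levels $\eta_j=2^j\eta$ with $\eta\ge2k^{1/4}$, and numbers $0<b_0\le b_1\le\cdots$ such that
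$$F'(y-x_0)\ge b_j\ \text{ for }y\ge\eta_j/4,\qquad F'(y-x_0)\le Ab_j\ \text{ for }\eta_j/4\le y\le4\eta_j .$$
Here $A=A(r)$ is the constant of Lemma 3.2, enlarged if necessary. Write $\hat b_j=\min\{b_j,1\}$ and $y_t=m_t+x_0$.

The signal part $F=F_r+F_d$ of $\Phi$ has derivative
$$F'(m)=\frac{\kappa x_*}k\big(r(m/x_*)^{r-1}+d(m/x_*)^{d-1}\big).$$
It has the following ladders.

- For odd $r$, take $\eta=\sqrt k\log n$, $x_0=2\eta$ and $b_j=c\kappa(x_*/k)(1+(\eta_j/x_*)^{r-1})$. This works because $r-1$ is even and $x_0=o(x_*)$.
- For even $r$, take any $\eta\ge2k^{1/4}$, $x_0=0$ and $b_j=F'(\eta_j/4)$.

These ladders satisfy
$$\sum_{j\ge0}\frac{\eta_j}{b_j}\le\frac{Ck}\kappa\quad(r\text{ odd}),\qquad\qquad\sup_j\frac{\eta_j}{b_j}\le\frac{2k}\kappa\quad(r\text{ even}).\tag{4.1}$$

For $G:\{\pm1\}^n\to\mathbb R$, let $g_i(\sigma)$ be half the difference between the values of $G$ with $\sigma_i=1$ and with $\sigma_i=-1$.

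**Lemma 4.1 (growth of the overlap).** *Let $G$ be deterministic, with $\sum_ig_i(\sigma)^2\le A^2n$ for all $\sigma$, and let $F$ have a ladder. Let $\theta$ be uniform on $\widehat\Theta_k$. Given $\theta$, let $\sigma_0$ have density at most $e^{\eta^2/k}$ with respect to the uniform law on $\{\pm1\}^n$. Take threshold steps on $\{\pm1\}^n$ for $G(\sigma)+F(\langle\sigma,\theta\rangle)$ at $\beta=1$. Suppose that $R$ exceeds a large constant and that*
$$\eta_j\max\{1/b_j,\,b_j^2\}\le k/R\qquad(0\le j<J).\tag{4.2}$$
*Put $t_*=Cn\sum_{j<J}\eta_j/(k\hat b_j)$, so that $t_*\le CnJ/R$. Then*
$$\mathbb P\Big(y_0\ge\eta,\ \max_{t\le t_*}y_t<\eta_J\Big)\le\frac CR\Big(\frac{\sqrt k}\eta+\frac k{\eta^2}\Big)+o(1).$$

Condition (4.2) implies $\eta_j\le k\hat b_j/R$ for $j<J$, and hence $J=O(\log n)$. We apply the lemma conditionally on the noise tensor, on the event of Lemma 3.2(a). That event does not involve $\theta$.

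### 4.2. Proof of the theorem

**Parts (a) and (c).** Let $L=200C_1(1+M_1/n)+10$, and let $J$ be the first index with $b_J\ge L$.

In (a), $L$ is a constant. For $j<J$ we have $b_j^2\le L^3/b_j$ and $\hat b_j\ge b_j/L$. By (4.1), condition (4.2) holds with $R=c\kappa$, and $t_*\le n$ for large $\kappa$. Also $y_0\ge\eta$ w.h.p. Since $\eta/\sqrt k\to\infty$, the level $\eta_J$ is reached within $n$ steps w.h.p.

In (c), take $\eta=\delta\sqrt k/2$. By the central limit theorem, $\mathbb P(|m_0|<\eta)\le\delta/2+o(1)$. The events $m_0\ge\eta$ and $m_0\le-\eta$ are exchanged by $\theta\mapsto-\theta$, so it suffices to treat the first.

Here $L\le C\log n$, and $B\ge\kappa(\log n)^{7(r-2)/2}\ge\kappa(\log n)^{2r-1}$. For $j<J$, (1.1) gives $L>b_j\ge B(\eta_j/4k)^{r-1}$. Thus
$$\eta_jb_j^2\le4k\,(L^{2r-1}/B)^{1/(r-1)}\le Ck\,\kappa^{-1/(r-1)}.$$
Together with (4.1), this gives (4.2) with $R=c\kappa^{1/(r-1)}$. If $\kappa$ is large in terms of $\delta$, then $t_*\le n\log n$ and the failure probability in Lemma 4.1 is at most $\delta/4+o(1)$.

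In both cases, let $\tau$ be the first time that $y_t\ge\eta_J$, and put $\ell=\eta_J/2-x_0$. Then $m_\tau\ge\ell+k^{1/4}$. Moreover $\ell\le k/2$: if $J=0$ this holds because $\eta=o(k)$, and otherwise because $\eta_{J-1}\le k/R$.

While $m_t\ge\ell$, we have $F'\ge L$ on $[m_t-2,\infty)$. By Lemma 3.3 and Markov's inequality, w.h.p. all such times are favorable. Since $M_1\ge\tau+100n$, Lemma 3.4 gives $m_{M_1}\ge k/2$ outside an event of probability $o(1)$.

The hypotheses give $B\ge C_{1/2}(\gamma+M_1/n)$ in both cases. Theorem 3.1 with $\alpha=1/2$ now proves (a) and (c).

**Part (b).** Given $\theta$, the tensors $Y'$ and $Y''$ are independent instances of the model with strength $\lambda/\sqrt2$. The objective in step 2 has signal part $F(m)=am^2/k$. Its noise part satisfies the hypothesis of Lemma 4.1 w.h.p. once $\kappa\ge\sqrt2a$.

Use the ladder
$$x_0=0,\qquad\eta=\sqrt{k\log N_0},\qquad b_j=a\eta_j/(2k),$$
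and let $J$ be the first index with $\eta_J>2k/a$. For $j<J$ we have $b_j\le1$, so (4.2) holds with $R=a/2$. For large $a$, $t_*\le n\log n$.

Consider the copy whose start has the largest overlap. Given $\theta$, that start has density at most $N_0=e^{\eta^2/k}$. By the Berry–Esseen theorem, each start has overlap at least $\eta$ with probability at least $N_0^{-2/3}$. So the best start does w.h.p. By Lemma 4.1, this copy reaches overlap $2k/a$ w.h.p.

Also w.h.p., at most $k/(2a)$ proposals fall in $S$ in each block of $\lfloor n/(4a)\rfloor$ steps. Hence some saved state has overlap at least $k/a$. The first such state is independent of the noise in $Y''$. By Theorem 3.1 with $\alpha=1/a$ and $M_1=0$, the run of Algorithm 1 from it outputs $\theta$ w.h.p. By Lemma 6.2, step 3 then returns $\pm\theta$. There are $O(\log^2n)$ saved states, which gives the step count. ∎

### 4.3. Proof of the key lemma

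**Step 1: the drift.** When coordinate $i$ is proposed, its new value has mean $\tanh(g_i+\theta_ih_i)$. Here $g_i=g_i(\sigma_t)$ and
$$h_i=\tfrac12\big[F(m_t-\theta_i\sigma_{t,i}+1)-F(m_t-\theta_i\sigma_{t,i}-1)\big].$$
If $y_t\in[\eta_j/2,2\eta_j]$, then $h_i\in[b_j,Ab_j]$. With $X_t=\sum_i\theta_i\tanh g_i$,
$$n\,\mathbb E[m_{t+1}-m_t\mid\theta,\text{past}]=X_t-m_t+\sum_{i\in S}\big[\tanh(\theta_ig_i+h_i)-\tanh(\theta_ig_i)\big].\tag{4.3}$$

**Step 2: change of measure.** Let $\mathbb Q$ be the law with $F=0$ and with $\sigma_0$ uniform and independent of $\theta$. Under $\mathbb Q$, the trajectory is independent of $\theta$. Let $\Lambda_t=d\mathbb P/d\mathbb Q$ for $\theta$ together with the proposals and states up to time $t$.

Define $K_0=\eta^2/k$. When $i$ is proposed at time $t$, set $K_{t+1}=K_t+\theta_i^2h_i^2$. Since $(\log\cosh)''\le1$, the laws $p,q$ on $\{\pm1\}$ with means $\tanh(g+h)$ and $\tanh g$ satisfy
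$$\sum_x\frac{p(x)^2}{q(x)}=\frac{\cosh(g+2h)\cosh g}{\cosh^2(g+h)}\le e^{h^2}.$$
So $\Lambda_te^{-K_t}$ is a $\mathbb P$-supermartingale with initial value at most $1$. By Cauchy–Schwarz, every nonnegative function $Z$ of $(\theta,\sigma_t)$ satisfies
$$\mathbb E_{\mathbb P}\big[\sqrt Z\,e^{-K_t/2}\big]\le\big(\mathbb E_{\mathbb P}[Z/\Lambda_t]\big)^{1/2}\big(\mathbb E_{\mathbb P}[\Lambda_te^{-K_t}]\big)^{1/2}\le(\mathbb E_{\mathbb Q}Z)^{1/2}.\tag{4.4}$$

We apply (4.4) twice. Under $\mathbb Q$, given $S$ and $\sigma_t$, the variable $X_t$ is a sum of $k$ independent signs with weights in $[-1,1]$. Hence $\mathbb E_{\mathbb Q}e^{X_t^2/(4k)}\le\sqrt2$. Put $z_t=\sqrt{(X_t^2-4kK_t)_+}$. Then (4.4) and the inequality $x_+\le e^x$ give $\mathbb E_{\mathbb P}z_t^2\le2^{1/4}\cdot8k$. Thus
$$|X_t|\le2\sqrt{kK_t}+z_t,\qquad\mathbb E_{\mathbb P}z_t\le4\sqrt k.\tag{4.5}$$

Next, at most $n/100$ coordinates have $|g_i|>10A$. Let $E_t$ be the event that at least half of $S$ is among them. Then $\mathbb Q(E_t)\le2^k100^{-k/2}=5^{-k}$, and (4.4) gives
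$$\mathbb P(E_t,\ K_t\le k)\le(e/5)^{k/2}.\tag{4.6}$$

**Step 3: good events.** Set
$$c_A=\tfrac14\operatorname{sech}^2(10A+1),\qquad T_j=\Big\lceil\frac{2n\eta_j}{c_Ak\hat b_j}\Big\rceil,\qquad t_j=T_0+\dots+T_j\le\frac{C(j+1)n}R .$$
Let $\tau_j$ be the first time that $y_t\ge\eta_j$. Let $\Xi_t$ be the martingale part of $m_t$; its increments have variance at most $4k/n$. We require the following for every $j<J$.

1. The event $E_t\cap\{K_t\le k\}$ occurs for no $t\le t_j$.
2. If $\tau_j<\infty$, at most $2kT_j/n$ of the $T_j$ proposals after $\tau_j$ fall in $S$.
3. $\sum_{t<t_j}z_t\le n\eta_j/8$.
4. $\max_{t\le t_j}|\Xi_t|\le\eta_j/16$.

By (4.6) and a Chernoff bound, using $kT_j/n\ge\eta$, requirements 1 and 2 hold for all $j$ w.h.p. By (4.5) and Markov's inequality, requirement 3 fails with probability at most $C(j+1)\sqrt k/(R\eta_j)$. By Doob's inequality, requirement 4 fails with probability at most $C(j+1)k/(R\eta_j^2)$. Summing over $j$ gives the bound in the lemma.

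**Step 4: climbing the ladder.** Assume requirements 1–4 and $y_0\ge\eta$. We show by induction on $j<J$ that $\tau_{j+1}\le\tau_j+T_j$, and that $y_t\ge\eta_j/2$ on $[\tau_j,\tau_{j+1}]$. This is immediate if $\tau_{j+1}=\tau_j$.

Otherwise, let $t\in[\tau_j,\tau_j+T_j)$ be such that $y$ has stayed in $[\eta_j/2,2\eta_j)$ on $[\tau_j,t]$. The induction hypothesis and requirement 2 give
$$K_t\le\frac{\eta^2}k+\sum_{l\le j}\frac{2kT_l}nA^2b_l^2\le\frac{\eta_j^2}k+C\,\frac{\eta_jb_j^2}{\hat b_j}\le\frac{Ck\hat b_j^2}R .$$
The second inequality holds because $b^2/\min\{b,1\}$ is increasing and the levels are geometric. The third follows from (4.2) and the identity $b_j^2/\hat b_j=\hat b_j^2\max\{1/b_j,b_j^2\}$.

In particular $K_t\le k$, so $E_t$ does not occur. All terms of the sum in (4.3) are nonnegative, and at least $k/2$ of them are at least $4c_A\hat b_j$. Also $m_t\le2\eta_j\le2k\hat b_j/R$. By (4.5), for large $R$ the right side of (4.3) is at least
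$$2c_Ak\hat b_j-Ck\hat b_j/\sqrt R-z_t\ \ge\ c_Ak\hat b_j-z_t .$$
Summing from $\tau_j$ and using requirements 3 and 4,
$$y_{t+1}\ge\tfrac34\eta_j+(t+1-\tau_j)\,c_Ak\hat b_j/n.\tag{4.7}$$
So $y$ cannot leave $[\eta_j/2,2\eta_j)$ downward, and it leaves upward within $T_j$ steps. This completes the induction, and $\tau_J\le\sum_{j<J}T_j\le t_*$. ∎

## 5. Proof of Theorem 2.3

Fix $\theta$. Let $a_s$ be the tensor, for $\Phi$, of the $s$-th proposed flip in the first pass, and put $Z_s=\langle W,a_s\rangle$. Let $\mathcal G_t$ be generated by $\sigma_0$, the first $t$ coordinates visited, and $Z_1,\dots,Z_t$. It determines the run up to time $t$.

### 5.1. The key lemma and the proof of the theorem

**Lemma 5.1.** *For a small enough constant $\varepsilon\le1/4$, the following hold.*

*(a) Given $\mathcal G_t$, flipping an unvisited coordinate changes the noise part of $\Phi$ by an $\mathcal N(\mu_t,v_t)$ variable. The parameters do not depend on the coordinate, and $1\le v_t\le C$. W.h.p. $|\mu_t|\le C$ for all $t$.*

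*(b) For any $\mathcal G_{\lfloor\varepsilon n\rfloor}$-measurable family of at most $6n$ moves, w.h.p. each of them changes the noise part of $H$ by at most $C_2\sqrt{\log n}$, where $C_2$ is a constant.*

**First pass.** Put $\omega=(\log n)^{1/4}$. Use the ladders for $\Phi$ from Section 4.1, with $\eta=\sqrt k/\omega$ when $r$ is even. For even $r$, replace $\theta$ by $-\theta$ if $m_0<0$. Then $y_0\ge\eta$ w.h.p.

Let $k_t^+$ and $k_t^-$ count the unvisited coordinates of $S$ with the right and the wrong sign. The order of visits is independent of $\sigma_0$. So w.h.p., for all $t$, we have $k_t^++k_t^-\ge k/2$ and, by Kolmogorov's inequality, $|k_t^+-k_t^-|\le\omega\sqrt k$. In particular $k_t^-\ge k/8$.

Suppose $y_t\ge\eta_j/2$ and $|\mu_t|\le C$, and let $p=\mathbb P(\mathcal N(\mu_t,v_t)>0)$. A flip that spoils a sign lowers the signal, so it is accepted with probability at most $p$. A flip that corrects a sign raises the signal by at least $2b_j$, so it is accepted with probability at least $p+c\hat b_j$. Therefore
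$$\mathbb E[m_{t+1}-m_t\mid\mathcal G_t]\ge\frac2{n-t}\big(c\hat b_jk_t^--|k_t^+-k_t^-|\big)\ge\frac{c'k\hat b_j}n.\tag{5.1}$$
The last step uses $k\hat b_0/(\omega\sqrt k)\to\infty$. This follows from $kb_0\ge c\kappa x_*$ for odd $r$, and from $kb_0\ge\kappa\eta/2$ with $\kappa\ge\log n$ for even $r$.

For a small constant $\alpha$, let $J$ be the first index with $\eta_J\ge4\alpha k$. Set $T_j=\lceil2n\eta_j/(c'k\hat b_j)\rceil$ and $t_j=T_0+\dots+T_j$. Since $1/\hat b_j\le1/b_j+1$, (4.1) gives
$$t_{J-1}\le Cn(1/\kappa+\alpha)\quad(r\text{ odd}),\qquad t_{J-1}\le Cn\big((\log n)/\kappa+\alpha\big)\quad(r\text{ even}).$$
Both bounds are at most $\varepsilon n/2$ if $\alpha$ is small and the constant in the theorem is large.

Let $\Xi_t$ be the martingale part of $m_t$ for the filtration $\mathcal G_t$. Its increments have variance at most $8k/n$. By Doob's inequality, the probability that $\max_{t\le t_j}|\Xi_t|>\eta_j/16$ for some $j<J$ is at most
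$$C\sum_{j<J}\frac{kt_j}{n\eta_j^2}\le C\sum_{j<J}\Big(\frac{(j+1)k}{\kappa\eta_j^2}+\frac1{\eta_j}\Big)\le C\Big(\frac k{\kappa\eta^2}+\frac1\eta\Big)=o(1).$$
Likewise, $|\Xi_t|\le\eta_J/16$ throughout the pass w.h.p.

On these events, summing (5.1) gives (4.7) with $c'$ in place of $c_A$. So $y$ climbs from each $\eta_j$ to $\eta_{j+1}$ within $T_j$ steps, and it stays above $\eta_J/2$ after reaching $\eta_J$. The pass ends at a state $\sigma$ with overlap at least $2\alpha k-x_0\ge\alpha k$.

**Second pass.** Let $\sigma^{(i)}=(\theta_1,\dots,\theta_i,\sigma_{i+1},\dots,\sigma_n)$. These vectors are determined by $\mathcal G_{\lfloor\varepsilon n\rfloor}$, and all have overlap at least $\alpha k$. For each $i$, consider the six moves among the three vectors obtained by varying coordinate $i$ of $\sigma^{(i-1)}$. Take $\gamma'=2C_2\sqrt{\log n}$. By Lemma 5.1(b), w.h.p. each of these moves changes the noise by at most $\gamma'/2$.

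The hypotheses make $B$ at least a large multiple of $\sqrt{\log n}$. By (1.1), $F_r'\ge2\gamma'$ on $[\alpha k-2,\infty)$. As in Step 1 of Section 3.2, $\theta_i$ is then the unique best value for coordinate $i$ of $\sigma^{(i-1)}$. By induction, the second pass follows $\sigma^{(0)},\dots,\sigma^{(n)}=\theta$. ∎

### 5.2. Proof of the key lemma

Each $a_s$ is determined before $Z_s$ is observed. By induction on $t$, given $\mathcal G_t$ the component of $W$ orthogonal to $a_1,\dots,a_t$ is still standard Gaussian.

Let $\Sigma$ be the Gram matrix of $a_1,\dots,a_t$, and let $Z=(Z_s)_{s\le t}$. For a $\mathcal G_t$-measurable tensor $u$, put $w=(\langle u,a_s\rangle)_{s\le t}$. We check below that $\Sigma$ is invertible. Then
$$\langle W,u\rangle\mid\mathcal G_t\ \sim\ \mathcal N\big(w^\top\Sigma^{-1}Z,\ \|u\|^2-w^\top\Sigma^{-1}w\big).\tag{5.2}$$

By (6.1), on $\{\pm1\}^n$ the noise part of $\Phi$ has covariance $nP(\langle\sigma,\tau\rangle/n)$, where $P(q)=q^r+(1+2n^{-(r-d)/4})q^d$. Every flip tensor therefore has the same squared norm, $2n(P(1)-P(1-2/n))\in[2,C]$. By Lemma 6.1, the off-diagonal entries of $\Sigma$ are $O(1/n)$. For small $\varepsilon$, their absolute row sums are at most $1$. Hence
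$$\Sigma\succeq I,\qquad\|\Sigma^{-1}\|_{\infty\to\infty}\le1 .$$

*(a)* Let $u$ be the tensor of the flip $(\sigma_t,\sigma')$ at an unvisited coordinate $i$. Every earlier state or proposal $\tau$ has $\tau_i=\sigma_{t,i}$, so $\langle\sigma',\tau\rangle=\langle\sigma_t,\tau\rangle-2$. Thus $w$ does not depend on $i$. Also $\|w\|_2^2\le C/n$, so the variance in (5.2) lies in $[1,C]$.

The variables $\xi_s=(Z_s-\mu_{s-1})/\sqrt{v_{s-1}}$ are independent standard Gaussians. By Gram–Schmidt, $Z^\top\Sigma^{-1}Z=\sum_{s\le t}\xi_s^2$, which w.h.p. is at most $n$ for all $t$. Then
$$\mu_t^2\le(w^\top\Sigma^{-1}w)(Z^\top\Sigma^{-1}Z)\le C .$$

*(b)* By (a), $\max_s|Z_s|\le C\sqrt{\log n}$ w.h.p. Each coordinate is visited at most once, so Lemma 6.1 gives $\|w\|_1\le C$ for the tensor $u$ of any move. The mean in (5.2) is thus $O(\sqrt{\log n})$, and the variance is $O(1)$. A union bound over the $6n$ moves completes the proof. ∎

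## 6. Deferred material

**Lemma 6.1.** *Let $u$ be the tensor of a move $(\tau,\tau')$ at $i$, and let $u'$ be the tensor of a move $(\sigma,\sigma')$ at $j$, each for $H$ or for $\Phi$. Then $|\langle u,u'\rangle|\le C$ if $i=j$, and $|\langle u,u'\rangle|\le C/n$ if $i\ne j$.*

*If both tensors are for $H$, then $|\langle u,u'\rangle|\le C(\|\tau\|_0+1)/n$ when $i=j$, and $\langle u,u'\rangle=0$ when $i\ne j$ and $\tau_j=0$.*

*Proof.* Write $H=\langle Y,\varphi(\cdot)\rangle$ and $H^{\rm tr}=\langle Y,\varphi^{\rm tr}(\cdot)\rangle$. With $q=\langle\sigma,\tau\rangle/n$,
$$\begin{gathered}\langle\varphi(\sigma),\varphi(\tau)\rangle=nq^r,\qquad\langle\varphi^{\rm tr}(\sigma),\varphi^{\rm tr}(\tau)\rangle=nq^d,\\ \langle\varphi(\sigma),\varphi^{\rm tr}(\tau)\rangle=n^{1-(r-d)/4}\,q^d\,(\|\sigma\|_2^2/n)^{(r-d)/2}.\end{gathered}\tag{6.1}$$
Each kernel is $n$ times a polynomial of bounded degree and bounded coefficients in $(q,\|\sigma\|_2^2/n,\|\tau\|_2^2/n)\in[-1,1]^3$. The inner product $\langle u,u'\rangle$ is a mixed second difference of such kernels.

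A move shifts the arguments by $O(1/n)$, which gives the bound $C$. If $i\ne j$, the shifts caused by the two moves add. The mixed difference of the polynomial is then $O(n^{-2})$, which gives the bound $C/n$.

For the kernel $nq^r$, all four values of $|q|$ are at most $\min\{1,(\|\tau\|_0+1)/n\}$. Since $r\ge2$, the mean value theorem gives the improved bound. Finally, if $\tau_j=\tau_j'=0$, then replacing $\sigma$ by $\sigma'$ changes neither inner product. ∎

**Lemma 6.2.** *If $r$ is even and $\lambda^2\ge16k\log n$, then w.h.p. $\pm\theta$ are the only maximizers of $\langle Y,\sigma^{\otimes r}\rangle$ over $\widehat\Theta_k$.*

*Proof.* Suppose $|\langle\sigma,\theta\rangle|=k-j$ with $j\ge1$. Then $\sigma$ is within Hamming distance $2j$ of $\theta$ or $-\theta$, so there are at most $2(3n)^{2j}$ such vectors.

Put $v=k^r-(k-j)^r\ge jk^{r-1}$. The difference $\langle Y,\theta^{\otimes r}-\sigma^{\otimes r}\rangle$ is Gaussian with mean $\lambda k^{-r/2}v$ and variance $2v$. It is nonpositive with probability at most $e^{-\lambda^2j/(4k)}\le n^{-4j}$. The sum over all $\sigma$ and $j$ is $o(1)$. ∎
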